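# Gradient Noise Sets the Price of Horizon-Free Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Horizon-free schedules such as WSqD allow a training run to be extended after it has started. In stochastic convex optimization, they come within a constant factor of the error $RG/\sqrt T$ of a run tuned for the horizon $T$. We show that no algorithm can remove this factor, and that the obstruction is gradient noise. Let $\sigma^2$ bound the variance of the noise along any single direction. The best worst-case error attainable without knowing $T$ is asymptotically $R\,(G+\widetilde\Theta(\sigma))/\sqrt T$, where the tilde hides logarithms of $G/\sigma$. The lower bound holds for all randomized algorithms, even those that learn $T$ with 99% of the run still ahead. The upper bound is attained by the last iterate of a method that uses one gradient per step and no cooldown. Predetermined schedules cannot attain it, even with momentum, weight decay and averaging: they lose a fixed factor however small $\sigma>0$ is.

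**Keywords:** learning rate schedule; continued training; unknown horizon; stochastic convex optimization; minimax lower bound

## 1 Introduction

The budget of a large training run is often revised while the run is under way. One would therefore like a single trajectory that, wherever it is stopped, is as good as a run planned for that stopping time. Convergence rates are too coarse to express this goal. Restarting at doubling horizons already gives the optimal rate $O(1/\sqrt T)$, yet a factor of $\sqrt2$ in the error costs a factor of $2$ in compute. We study the sharper question:

> *How much is necessarily lost by not knowing the training horizon?*

Stochastic convex optimization supplies an exact benchmark. With domain radius $R$ and gradient bound $G$, averaged stochastic gradient descent (SGD) with learning rate $R/(G\sqrt T)$ has expected error at most $RG/\sqrt T$. This bound is sharp, including its constant, even without noise (Nemirovski and Yudin, 1983; Drori and Teboulle, 2016).

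### 1.1 Prior approaches

For the last iterate of plain SGD, the best rate of a schedule that never uses $T$ is $\Theta(\sqrt{\log T/T})$ (Kornowski and Shamir, 2026). Practical schedules therefore end with a cooldown (Hu et al., 2024; Hägele et al., 2024). The WSqD schedule of Ma and Chen (2026) uses $T$ only in the final fraction $\alpha$ of the run, and attains error $O(\log(1/\alpha)/\sqrt T)$.

Averaging is another route. Dual averaging with gradients taken at the running average needs no cooldown, and its standard analysis gives $\sqrt2\,RG/\sqrt T$ at every iterate (Nesterov and Shikhman, 2015; Cutkosky, 2019). Schedule-free methods build on this construction (Defazio et al., 2024).

Both routes leave a constant-factor gap. The known impossibility results concern predetermined step sizes, so they do not say whether a better algorithm could close it.

### 1.2 This paper

We keep the information pattern of WSqD and remove every other restriction. The algorithm is arbitrary, but it learns $T$ only when a fraction $\alpha<1$ of the run remains. Let $\mathsf P_\alpha(\nu)$ be the smallest asymptotic ratio of its worst-case error to $RG/\sqrt T$, where $\nu=\sigma/G$ is the relative directional noise level. We prove that for all $\nu\in(0,1]$,

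$$
1+\frac{c_\alpha\,\nu}{\log^3(e/\nu)}\;\le\;\mathsf P_\alpha(\nu)\;\le\;1+C\,\nu\sqrt{\log(e/\nu)}. \tag{1}
$$

There are three contributions.

- *A lower bound for all algorithms.* With any positive amount of noise, an unknown horizon strictly increases the minimax constant (Theorem 1). To our knowledge, this is the first such separation for expected optimization error that places no restriction on the algorithm.
- *A matching method.* A feedback method attains the upper bound in (1) at its last iterate, in any Bregman geometry (Theorem 2).
- *A limit on schedules.* Every method with predetermined coefficients pays at least $1+c_\alpha$ for every $\nu>0$ (Theorem 3). Feedback is thus necessary for a price that vanishes with the noise.

**Comparison with earlier impossibility results.** The closest work is that of Zamani and Glineur (2025) and Zoll and Grimmer (2026). They show, for step-size sequences and for general fixed-step methods respectively, that the noiseless minimax value cannot be met exactly at every iteration. These statements leave room for a $1+o(1)$ ratio, and they do not cover adaptive methods or long cooldowns. Theorem 1 excludes all three possibilities once noise is present.

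## 2 Theoretical analysis

### 2.1 Problem setup and assumptions

We minimize a convex function $f$ over a closed convex set $\mathcal W\subset\mathbb R^d$, starting from $w_1\in\mathcal W$. Write $w^*$ for a minimizer and $f^*=f(w^*)$. A query at $w_t$ returns $\widehat g_t$, and $\mathcal F_t$ denotes the information available just before this answer. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let $D_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$.

**Assumption 1 (Bounded unbiased oracle).** The function $f$ is $G$-Lipschitz, $\|\widehat g_t\|_*\le G$ almost surely, and $g_t:=\mathbb E[\widehat g_t\mid\mathcal F_t]\in\partial f(w_t)$.

**Assumption 2 (Geometry).** The function $\psi$ is continuously differentiable and $1$-strongly convex on $\mathcal W$, and $D_\psi(w,w_1)\le R^2/2$ for all $w\in\mathcal W$.

**Assumption 3 (Directional noise).** For some $\sigma\in[0,G]$, the noise $\xi_t=\widehat g_t-g_t$ satisfies $\mathbb E[\langle\xi_t,v\rangle^2\mid\mathcal F_t]\le\sigma^2\|v\|^2$ for all $v$.

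Assumption 3 always holds with $\sigma=G$, so this model contains that of Ma and Chen (2026). In the *Euclidean setting*, the norm is $\|\cdot\|_2$, $\psi=\frac12\|\cdot\|_2^2$ and $w_1=0$. There, $\sigma^2$ bounds the top eigenvalue of the noise covariance.

A *method with decay fraction* $\alpha\in[0,1)$ queries $w_1,\dots,w_{T-1}\in\mathcal W$ and outputs $w_T\in\mathcal W$. It knows $d,\mathcal W,R,G,\sigma$. Each point is a measurable function of a random seed, the earlier answers and $T$. The only restriction is that the rule for $w_t$ does not depend on $T$ when $t\le\min\{(1-\alpha)T,\,T-1\}$. Define

$$
\mathsf P_\alpha(\sigma/G)=\inf_{\text{methods}}\ \limsup_{T\to\infty}\ \sup_{\text{instances}}\ \frac{\mathbb E[f(w_T)-f^*]}{RG/\sqrt T},
$$

where the supremum is over Euclidean instances of any dimension that satisfy Assumptions 1–3.

### 2.2 Lower bound

Our main result is proved in Appendix A.

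**Theorem 1 (No method is horizon-free at no cost).** *For each $\alpha\in[0,1)$ there is $c_\alpha>0$ with the following property. Let $0<\sigma\le G$, and consider any method with decay fraction $\alpha$. For infinitely many $T$, there is an instance on a Euclidean ball of radius $R$, satisfying Assumptions 1–3, on which*

$$
\mathbb E[f(w_T)-f^*]\;\ge\;\frac{R}{\sqrt T}\left(G+\frac{c_\alpha\,\sigma}{\log^3(eG/\sigma)}\right).
$$

**Remark 1.** The hard oracle is memoryless and satisfies $\|\xi_t\|_2\le\sigma$ almost surely. The proof also applies to methods that are told $T$ in advance up to a factor of $4$.

### 2.3 Convergence theory

We now describe a method, `Ladder`, that matches Theorem 1 up to logarithms. Replacing $f,\|\cdot\|,\psi$ by $f/(RG),\|\cdot\|/R,\psi/R^2$, we may take $R=G=1$. Given a tolerance $\epsilon\in(0,1/4]$, set

$$
\eta_j=e^{-j\sqrt\epsilon},\qquad J_t=\{j\in\mathbb Z_{\ge0}:\ \epsilon\le\eta_j\sqrt t\le2\},\qquad \kappa_t=\frac1{4+\epsilon\sqrt t},\qquad\theta_t=\frac{\kappa_t}{40}.
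$$

Each $j\in J_t$ is an active *rung*: a mirror descent run with base learning rate $\eta_j$. It stores a point $z_j$, a total weight $A_j$ and a score $S_j$. Put $w_0=w_1$. Iteration $t=1,2,\dots$ proceeds as follows.

1. Initialize each newly active rung with $z_j=w_1$, $A_j=t-1$ and $S_j=0$.
2. Let $p_j\propto e^{-\theta_tS_j}$ be a probability distribution on $J_t$, and query
$$
w_t=\frac{\sum_jp_j(z_j+A_jw_{t-1})}{\sum_jp_j(1+A_j)}. \tag{2}
$$
3. For each $j\in J_t$, compute $u_j=\langle\widehat g_t,z_j-w_t\rangle$ and $a_j=1+\kappa_tu_j$. Then update, in this order,
$$
\begin{aligned}
S_j&\leftarrow S_j+u_j-A_j\langle\widehat g_t,w_t-w_{t-1}\rangle+\tfrac12\kappa_tu_j^2,\\
A_j&\leftarrow A_j+a_j,\\
z_j&\leftarrow\operatorname*{argmin}_{z\in\mathcal W}\big\{\eta_ja_j\langle\widehat g_t,z\rangle+D_\psi(z,z_j)\big\}.
\end{aligned}
$$

All rungs share one gradient per iteration. At most $1+\epsilon^{-1/2}\log(2/\epsilon)$ are active at a time, and $T$ is never used.

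**Theorem 2 (Last-iterate convergence for `Ladder`).** *Under Assumptions 1–3, there is a universal constant $C$ such that for every $T\ge1$,*

$$
\mathbb E[f(w_T)-f^*]\le\frac{RG}{\sqrt T}\left\{1+C\left(\epsilon\log\frac1\epsilon+\frac{\sigma^2}{\epsilon G^2}+\frac{\log(1/\epsilon)}{\sqrt T}\right)\right\}.
$$

The proof is in Appendix B. Taking $\epsilon=\nu/(4\sqrt{\log(e/\nu)})$ gives the upper bound in (1), and Theorem 1 gives the lower bound.

Call a Euclidean method *open-loop* if it builds its points from the oracle answers using only linear combinations and projections onto $\mathcal W$. The coefficients may depend on $R,G,\sigma$, the iteration, and $T$ once it is announced. They may not depend on the data, $d$ or $\mathcal W$. This class contains projected SGD under WSqD or any other schedule, with momentum, weight decay and iterate averaging, as well as schedule-free SGD.

**Theorem 3 (Feedback is necessary).** *Let $0<\sigma\le G$, and consider any open-loop method with decay fraction $\alpha\in[0,1)$. For infinitely many $T$, some Euclidean instance satisfying Assumptions 1–3 has*

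$$
\mathbb E[f(w_T)-f^*]\ge(1+c_\alpha)\,RG/\sqrt T,
$$

*where $c_\alpha$ is the constant of Theorem 1 and does not depend on $\sigma$.*

The proof is in Appendix C. We close this section with some consequences.

**The price comes from an interaction.** When $T$ is known, the bound $RG/\sqrt T$ holds at every noise level. When $\sigma=0$, Theorem 2 comes arbitrarily close to it without knowing $T$. A loss appears only when noise and an unknown horizon occur together.

**Noise enters linearly instead of quadratically.** Suppose that $f$ is $L$-Lipschitz and $\|\xi_t\|_2\le\sigma\le L$. Tuned SGD achieves $R\sqrt{L^2+\sigma^2}/\sqrt T$, a relative excess of $O(\sigma^2/L^2)$ over the noiseless benchmark. Without the horizon, the optimal relative excess is $\widetilde\Theta(\sigma/L)$. This follows from Remark 1 with $G=L$ and Theorem 2 with $G=L+\sigma$. Staying within a factor $1+\varepsilon$ of the noiseless benchmark therefore tolerates noise variance of order $\varepsilon L^2$ when $T$ is known, but only $\widetilde\Theta(\varepsilon^2L^2)$ when it is not.

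**Directional variance matters, not total variance.** If the noise covariance has effective rank (trace over top eigenvalue) at least $\mathsf r$, then $\sigma^2\le G^2/\mathsf r$. The asymptotic overhead of `Ladder` is then $\widetilde O(\mathsf r^{-1/2})$, even if the gradient is almost entirely noise. By Theorem 3, no open-loop method has this property.

## 3 Related work

**Last-iterate convergence and horizon extension.** Shamir and Zhang (2013) and Harvey et al. (2019) determined the logarithmic overhead of the inverse-square-root schedule. Horizon-dependent decay removes it (Jain et al., 2021; Defazio et al., 2023; Zamani and Glineur, 2025; Schaipp et al., 2025). Without noise, Drori and Taylor (2020) attain the exact minimax bound using exact line searches in place of a tuned step size.

**Unknown parameters.** In adversarial online learning, an unknown horizon is known to increase the minimax regret (Luo and Schapire, 2014; Harvey et al., 2020). Those bounds concern cumulative loss against an adversary who controls the losses and the stopping time. They do not transfer to a fixed objective, where only the final point is judged. Carmon and Hinder (2024) study the price of not knowing $R$ and $G$, both of which are known here.

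**Techniques.** Our lower bound starts from the max-of-coordinates function of Nemirovski and Yudin (1983), with directions hidden at random as in Woodworth and Srebro (2016). The ruler, the decoys and the hidden slope in Appendix A are the new ingredients.

For the upper bound, (2) adapts the averaging device of Nesterov and Shikhman (2015) and Cutkosky (2019). The aggregation uses second-order exponential weights (Cesa-Bianchi et al., 2007) and experts with finite lifetimes (Hazan and Seshadhri, 2009). Van Erven and Koolen (2016) and Zhang et al. (2022) offset second-order regret terms against curvature of the losses. We have no curvature, and create the offsetting term through the weights $a_j$.

## 4 Conclusion

Up to logarithms of $G/\sigma$, not knowing the horizon adds $R\sigma/\sqrt T$ to the minimax error of stochastic convex optimization. No cooldown occupying a fixed fraction $\alpha<1$ of the run removes this term, and no open-loop method attains it as $\sigma\to0$.

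The results have limits. A polylogarithmic gap remains in (1). The constant $c_\alpha$ from our proof is extremely small and the hard instances have very high dimension, so the lower bounds identify a scaling law and do not estimate practical losses. `Ladder` stores several copies of the parameters, and we report no experiments. It is also open whether Theorem 1 persists when each $\widehat g_t$ must be a subgradient of an i.i.d. convex sample loss.

## Appendix A. Lower bound analysis (proof of Theorem 1)

Take $R=G=1$, so that $\sigma=\nu$ and $\mathcal W$ is the unit ball.

The objective is essentially a maximum of slightly more than $T$ pieces, and each oracle call exposes at most one. Some pieces are *decoys*. For each of $K$ candidate horizons, half of the decoys are binding and half are slightly slack. Early in the run, the only evidence of the true horizon is a slope too small to detect under the noise. The proof has two parts.

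- **Part I: missing a binding piece is costly (Lemma 3).** Unless the method exposes every binding piece, its error exceeds $1/\sqrt T$.
- **Part II: one run cannot serve many horizons (Lemma 4).** Clearing the binding decoys of $j$ horizons leaves at most a fraction $2^{-j}$ of the decoys untouched. For large $j$, too few calls then remain for the other pieces.

### A.1 Preliminaries

**Parameters.** Let $M=\lceil2/(1-\alpha)\rceil$. Let $p$ be the least positive integer with $2^{-p}\le\nu$ and $2^p\ge2^{62}M^5p^3$. Set

$$
\rho=2^{-p},\qquad K=2^{11}Mp,\qquad\delta=\frac{\rho}{2^{19}MK^3},\qquad\mathcal K=\{K,\dots,2K-1\}.
$$

The second condition on $p$ holds for all $p$ beyond a threshold that depends only on $\alpha$. Hence, for some $c_\alpha>0$,

$$
\rho^2\le\frac{\delta}{1024M},\qquad\frac{\delta}{512M}=\frac{2^{-p}}{2^{61}M^5p^3}\ge\frac{c_\alpha\nu}{\log^3(e/\nu)}. \tag{3}
$$

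For a large integer $Z$ and $k\in\mathcal K$, define

$$
T_k=\frac{Z^2}{k^2},\quad n=\frac{Z^2}{4K^2},\quad q=\frac nM,\quad r=\frac{q}{(32K)^2},\quad m=\frac{\delta q}{16},\quad\gamma=\frac{\delta}{\sqrt n}=\frac{2K\delta}Z,\quad\iota=n^{-2}.
$$

We let $Z\to\infty$ along values for which all $T_k$, and $n$, $2^{-K}q$, $r$ and $m$, are integers. The notation $o(1)$ refers to this limit. Since $n<T_k\le4n$ and $r+q\le2q\le(1-\alpha)n$, the rules for the first $r+q$ queries are the same for all horizons $T_k$.

**The objective.** Fix $k\in\mathcal K$, and write $T=T_k$ and $N=T+m\le5n$. Draw a uniformly random injection $\pi:[5n]\to[d]$, and let $x_i=x_i(w)$ be coordinate $\pi(i)$ of $w$. Split the indices into three groups.

- The *ruler* consists of $1\le i\le r$.
- The *decoys* are $r<i\le r+q$. Each carries a set $\mathcal S_i\subseteq\mathcal K$, and every subset of $\mathcal K$ is carried by exactly $2^{-K}q$ decoys. This assignment does not depend on $k$.
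- The *tail* consists of $r+q<i\le N$, with $\mathcal S_i=\{k\}$.

An index $i>r$ is *binding* if $k\in\mathcal S_i$. The ruler defines

$$
s(w)=-\frac Zr\sum_{i\le r}x_i,\qquad\bar s(w)=\frac Zr\sum_{i\le r}\max\{-x_i,\iota\}\ \ge\ s(w).
$$

Thus $s=k$ when all ruler coordinates equal $-1/\sqrt{T_k}$.

Let $\mathcal H=\{K-\frac12,K+\frac12,\dots,2K-\frac12\}$. For $h\in\mathcal H\cup\mathcal K$, define the affine function

$$
L_h(s)=-8\gamma(2K-h)s-4\gamma h^2=4\gamma\big(s^2-4Ks-(s-h)^2\big). \tag{4}
$$

Its slope is negative, with magnitude at most $12\gamma K\le1/Z$. Set $\phi_i=0$ for $i\le r$, and $\phi_i=\max_{h\in\mathcal H\cup\mathcal S_i}L_h$ for $i>r$. The convex objective is

$$
f_k(w)=\max_{i\le N}\ell_i(w)+8\gamma(2K-k)\,\bar s(w),\qquad\ell_i(w)=x_i-3\iota\, i+\phi_i(s(w)). \tag{5}
$$

**The oracle.** Let $v(w)=-r^{-1/2}\sum_{i\le r:\,x_i<-\iota}e_{\pi(i)}$, so that $\|v(w)\|_2\le1$. The second term of $f_k$ has subgradient $\mu_kv(w)$, where

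$$
\mu_k=\frac{8\gamma(2K-k)Z}{\sqrt r}\le\frac{512K^3\delta}{\sqrt q}=\frac{\rho}{1024M\sqrt q}. \tag{6}
$$

At a query $w$, the oracle selects the smallest maximizing index $i$ in (5). If $i>r$, it also selects the smallest maximizing $h$ in $\phi_i$. It draws a fresh sign $B\in\{\pm1\}$ with mean $\mu_k/\rho$ and returns

$$
e_{\pi(i)}+\mathbf 1\{i>r\}\,\nabla(L_h\circ s)+\rho B\,v(w). \tag{7}
$$

The mean of (7) lies in $\partial f_k(w)$. The middle term has norm at most $r^{-1/2}$, and every entry of $v$ has magnitude at most $r^{-1/2}$. So (7) has norm at most $\sqrt{1+\rho^2}+o(1)$. Its noise has norm at most $\rho+o(1)$, and $f_k$ is $(1+o(1))$-Lipschitz.

The method is given the objective and the answers *divided by $1+\rho^2$*. For large $Z$, this instance satisfies Assumptions 1–3 and Remark 1. We restore this factor in Section A.4.

An index is *exposed* once the oracle has selected it. Call $w_t$ *blind* if $|x_i(w_t)|\le\iota$ for every $i\le N$ not exposed during calls $1,\dots,t-1$. Let $\mathcal B$ be the event that $w_1,\dots,w_T$ are all blind.

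**Lemma 1.** *Suppose that $w_1,\dots,w_t$ are blind.*

*(a) If some ruler index is unexposed before call $t$, then call $t$ selects a ruler index.*

*(b) If some binding decoy is unexposed before call $t$, then call $t$ does not select a tail index.*

*Proof.* Both claims go by induction on $t$.

(a) Every $j>r$ is still unexposed. The slope bound gives $\phi_j(s)\le\max\{-s/Z,0\}$. Now $-s/Z$ is the mean of the ruler coordinates, and an unexposed ruler coordinate is at least $-\iota$. Hence $\max_{i\le r}x_i\ge\phi_j(s)-\iota$, and

$$
\max_{i\le r}\ell_i\ge\phi_j(s)-\iota-3\iota r>\phi_j(s)+\iota-3\iota j\ge\ell_j.
$$

(b) Every tail index $j$ is still unexposed. If $i$ is an unexposed binding decoy, then $\phi_i\ge\phi_j$ and $i<j$. Therefore $\ell_i-\ell_j\ge3\iota-2\iota>0$. ∎

**Lemma 2.** *For $d$ sufficiently large, $\mathbb P(\mathcal B)\ge1-1/n$ for every $k\in\mathcal K$.*

*Proof.* Fix the seed. The *label* of a call consists of the selected $i$, the selected $h$ if there is one, and $B$. While the queries are blind, $v$ involves only exposed indices. By Lemma 1(a), $\nabla s$ appears only after the whole ruler is exposed. So each answer is determined by the query, the label and the values of $\pi$ on exposed indices.

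Fix a sequence of $t-1$ labels compatible with Lemma 1(a), and let $I$ be the set of indices it lists. Simulating the method with these labels yields a point $\widetilde w\in\mathcal W$ that depends on $\pi$ only through $\pi|_I$. If $w_t$ is the first point that is not blind, then $w_t=\widetilde w$ for the realized labels.

At most $\iota^{-2}$ coordinates of $\widetilde w$ exceed $\iota$ in magnitude. For fixed labels and $i\notin I$, it follows that

$$
\mathbb P\big(|x_i(\widetilde w)|>\iota\big)\le\frac{\iota^{-2}}{d-5n}.
$$

The number of choices of $t$, $i$ and the labels is finite and independent of $d$. A union bound completes the proof. ∎

From now on, use one such $d$ for all $k$. Let $\mathcal C$ be the event that every binding index is exposed during the $T-1$ calls.

### A.2 Proof of Part I

**Lemma 3.** *Let $\omega=(T-m)^{-1/2}$. On the event $\mathcal B$,*

$$
f_k(w_T)-\min_{\mathcal W}f_k\ \ge\ \omega-4\iota N-\gamma\,\mathbf 1_{\mathcal C}.
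$$

*Proof.* Put $F=-4\gamma k^2$. By (4), $L_k(s)+8\gamma(2K-k)s=F$ for all $s$.

**Step 1: bounding the output from below.** Since $N>T-1$, some index is unexposed. By Lemma 1(a), some index $i>r$ is unexposed. For any such $i$, blindness and $\bar s\ge s$ give

$$
f_k(w_T)\ge F-4\iota N+\phi_i(s)-L_k(s),\qquad s=s(w_T).
$$

We always have $\phi_i\ge\frac12(L_{k-1/2}+L_{k+1/2})=L_k-\gamma$. If $\mathcal C$ fails, we can take $i$ binding, and then $\phi_i\ge L_k$. Thus $f_k(w_T)\ge F-4\iota N-\gamma\mathbf 1_{\mathcal C}$.

**Step 2: constructing a comparator.** Let $b=32K^2\gamma$. Define $w^\circ$ by

$$
x_i(w^\circ)=\begin{cases}-\omega-b,&i\le r,\\-\omega,&i\text{ binding},\\-\omega+\gamma/2,&i\text{ a nonbinding decoy},\end{cases}
$$

with all other coordinates zero. We have $Z\omega=k(1-m/T)^{-1/2}\in[k,k+2K\delta]$ and $Zb=64K^3\delta\le2^{-13}$. Consequently,

$$
s^\circ:=s(w^\circ)=\bar s(w^\circ)=Z(\omega+b)\in[k,k+\tfrac18],\qquad\gamma\le b\le\omega\le n^{-1/2}.
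$$

For $h\ne k$, we have $(s^\circ-h)^2-(s^\circ-k)^2\ge\frac9{64}-\frac1{64}=\frac18$. By (4), $L_h(s^\circ)\le L_k(s^\circ)-\gamma/2$. Hence every $i>r$, binding or not, satisfies

$$
\ell_i(w^\circ)+8\gamma(2K-k)s^\circ\le F-\omega.
$$

For $i\le r$, the left side is at most $-\omega-b+16\gamma K^2=-\omega-16\gamma K^2\le F-\omega$. So $f_k(w^\circ)\le F-\omega$.

**Step 3: checking feasibility.** There are $q/2$ nonbinding decoys. Use $(\omega+b)^2\le\omega^2+3\omega b$ and $(\omega-\gamma/2)^2\le\omega^2-\omega\gamma/2$. Since $3rb=\frac3{32}q\gamma$ and $\gamma\ge\delta\omega$,

$$
\|w^\circ\|_2^2\le N\omega^2+3r\omega b-\frac{q\omega\gamma}4\le\omega^2\Big(N-\frac{\delta q}8\Big)=\omega^2(T-m)=1.
$$

Thus $w^\circ\in\mathcal W$, and Steps 1 and 2 give the claim. ∎

### A.3 Proof of Part II

**Lemma 4.** *There is $k\in\mathcal K$ for which $\mathbb P(\mathcal B\cap\mathcal C)\le1/(512M)$.*

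*Proof.* **Step 1: counting in a reference run.** Run the method for $r+q-m$ calls against the oracle (7) with two changes: the maximum is taken over $i\le r+q$ only, and the signs are fair. The law of this run does not depend on $k$. Let $E_k$ be the event that it exposes the whole ruler and every decoy with $k\in\mathcal S_i$.

At least $m$ of the first $r+q$ indices remain unexposed. Suppose that $E_k$ occurs for $j\ge1$ values of $k$. Then all these unexposed indices are decoys whose sets avoid those $j$ values. There are only $2^{-j}q$ such decoys, so (3) gives

$$
j\le\log_2(q/m)=\log_2(16/\delta)\le2p.
$$

Hence $\sum_k\mathbb P(E_k)\le2p$, and some $k$ satisfies $\mathbb P(E_k)\le2p/K=1/(1024M)$. Fix this $k$.

**Step 2: hiding the slope.** A sign with mean $a$ has Kullback–Leibler divergence at most $a^2$ from a fair sign. Consider the first $r+q-m\le2q$ signs of the true run and of the reference run. By Pinsker's inequality and (6), their laws are within total variation distance

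$$
\sqrt q\,\mu_k/\rho\le\frac1{1024M}.
$$

Couple the two runs with the same seed and the same $\pi$, so that these signs agree except with this probability.

**Step 3: comparing the runs.** Suppose that $\mathcal B\cap\mathcal C$ occurs in the true run. Let $\tau$ be the call that exposes the last binding decoy. By Lemma 1, the whole ruler is exposed by then, and calls $1,\dots,\tau$ select no tail index. All $N-r-q$ tail indices are exposed later, so

$$
\tau\le T-1-(N-r-q)<r+q-m.
$$

If the signs agree, the two runs coincide through call $\tau$, and so $E_k$ occurs. Therefore $\mathbb P(\mathcal B\cap\mathcal C)\le\mathbb P(E_k)+1/(1024M)\le1/(512M)$. ∎

### A.4 Proof of Theorem 1

Take $k$ from Lemma 4. Since $T\le4n$,

$$
\omega\sqrt T\ge1+\frac m{2T}\ge1+\frac\delta{128M},\qquad\gamma\sqrt T\le2\delta,\qquad\iota N\sqrt T=o(1).
$$

The error is nonnegative outside $\mathcal B$. Lemmas 2–4 therefore give

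$$
\sqrt T\;\mathbb E\Big[f_k(w_T)-\min_{\mathcal W}f_k\Big]\ge1+\frac{\delta}{128M}-\frac{2\delta}{512M}-o(1)=1+4y-o(1),
$$

where $y=\delta/(1024M)$. Some fixed value of $\pi$ satisfies the same bound.

Now divide by $1+\rho^2\le1+y$. Since $(1+4y)/(1+y)>1+2y$, the rescaled instance has error at least $(1+2y)/\sqrt T$ for all large admissible $Z$. By (3), $2y\ge c_\alpha\nu/\log^3(e/\nu)$. ∎

## Appendix B. Convergence analysis (proof of Theorem 2)

Again take $R=G=1$ and $\sigma=\nu$. Write $\Delta_t=f(w_t)-f^*$. The proof has two parts.

- **Part I: no score becomes very negative (Lemma 5).** The quadratic term in the score cancels the second-order error of exponential weights.
- **Part II: the rung tuned for $T$ certifies $w_T$ (Lemma 6).** The weights $a_j$ pay for that quadratic term, at the cost of a bias governed by $\sigma$.

### B.1 Preliminaries

By Assumption 2, $\mathcal W$ has diameter at most $2$. Hence $|u_j|\le2$ and $a_j\in[\frac12,\frac32]$. At the start of iteration $t$, every active rung has $A_j\in[\frac12(t-1),\frac32(t-1)]$.

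Let a bar denote the average under $p$. Equation (2) reads $\bar A(w_t-w_{t-1})=\bar z-w_t$. For $t\ge2$, this gives

$$
A_j(w_t-w_{t-1})=\frac{A_j}{\bar A}(\bar z-w_t),\qquad\frac{A_j}{\bar A}\le3. \tag{8}
$$

We use the standard one-step inequality for mirror descent (Beck, 2017; see also the proof of Lemma 1 in Ma and Chen, 2026). If $\lambda>0$ and $z^+=\operatorname{argmin}_{x\in\mathcal W}\{\lambda\langle g,x\rangle+D_\psi(x,z)\}$, then

$$
\lambda\langle g,z-w^*\rangle\le D_\psi(w^*,z)-D_\psi(w^*,z^+)+\tfrac12\lambda^2\|g\|_*^2. \tag{9}
$$

This inequality is deterministic, so $\lambda$ may depend on $g$.

### B.2 Proof of Part I

Let $S_{j,t}$ be the score of rung $j$ after iteration $t$, taken to be $0$ just before activation.

**Lemma 5.** *For every $T$ and every $j\in J_T$, we have $-S_{j,T}\le200(4+\epsilon\sqrt T)\log(1/\epsilon)$.*

*Proof.* **Step 1: one iteration.** Let $y_j=S_{j,t}-S_{j,t-1}$. For $t=1$, all $y_j$ vanish. For $t\ge2$, (8) gives $y_j=u_j-(A_j/\bar A)\bar u+\frac12\kappa_tu_j^2$. In particular, $|y_j|\le\frac54|u_j|+3|\bar u|$. With $U=\sum_jp_ju_j^2$, it follows that

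$$
\sum_jp_jy_j=\tfrac12\kappa_tU,\qquad\sum_jp_jy_j^2\le20U,\qquad\theta_t|y_j|\le1.
$$

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\theta_t=\kappa_t/40$, we obtain $\sum_jp_je^{-\theta_ty_j}\le1$. Therefore

$$
\Phi_t:=\theta_t^{-1}\sum_{j\in J_t}e^{-\theta_tS_{j,t}}\ \le\ \theta_t^{-1}\sum_{j\in J_t}e^{-\theta_tS_{j,t-1}}.
$$

**Step 2: telescoping.** A new rung contributes $\theta_t^{-1}$ to the right side. For a continuing rung, apply $x^\beta\le\beta x+1-\beta$ with $\beta=\theta_t/\theta_{t-1}\le1$ to get

$$
\theta_t^{-1}e^{-\theta_tS}\le\theta_{t-1}^{-1}e^{-\theta_{t-1}S}+\theta_t^{-1}-\theta_{t-1}^{-1}.
$$

Retiring a rung only lowers the potential. Each rung is active on an interval of iterations, so $\Phi_T\le\sum_j\theta_{t_j}^{-1}$. The sum is over the rungs activated by time $T$, and $t_j$ is the last iteration up to $T$ at which $j$ is active.

We have $\theta_{t_j}^{-1}\le200\sqrt{t_j}\le400/\eta_j$, and each of these rungs has $1/\eta_j\le\sqrt T/\epsilon$. Summing the geometric series with $1-e^{-\sqrt\epsilon}\ge\sqrt\epsilon/2$ gives $\Phi_T\le800\,\epsilon^{-3/2}\sqrt T$. Hence

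$$
e^{-\theta_TS_{j,T}}\le\theta_T\Phi_T\le20\,\epsilon^{-5/2}\le\epsilon^{-5}.
$$

Taking logarithms proves the lemma. ∎

### B.3 Proof of Part II

Fix $T$ and put $\tau=1/\sqrt T$. Choose $j$ such that $\eta:=\eta_j$ lies in $[\tau,e^{\sqrt\epsilon}\tau]$. Then $j\in J_T$, and its activation time $b$ satisfies $\sqrt{b-1}\le\epsilon\sqrt T$.

We drop the index $j$. Let $z_t,u_t,a_t$ be the values used at iteration $t$, and let $A_t,S_t$ be the values after it. Define

$$
\zeta_t=\langle\xi_t,w_t-w^*\rangle,\qquad\chi_t=\zeta_t+A_{t-1}\langle\xi_t,w_t-w_{t-1}\rangle.
$$

**Lemma 6.** *Almost surely,*

$$
A_T(\Delta_T-\tau)\le(b-1)\Delta_{b-1}+2\epsilon\sqrt T-S_T-\sum_{t=b}^T\chi_t+\sum_{t=b}^T\kappa_t\zeta_t^2.
$$

*Proof.* By convexity, the identity $g_t=\widehat g_t-\xi_t$, and the definitions of $a_t$ and $S_t$,

$$
\begin{aligned}
A_t\Delta_t-A_{t-1}\Delta_{t-1}&\le\big\langle g_t,\ a_t(w_t-w^*)+A_{t-1}(w_t-w_{t-1})\big\rangle\\
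&=a_t\langle\widehat g_t,z_t-w^*\rangle-(S_t-S_{t-1})-\tfrac12\kappa_tu_t^2-\chi_t-\kappa_tu_t\zeta_t.
\end{aligned}
$$

Apply (9) with $\lambda=\eta a_t$, and sum over $b\le t\le T$. Then subtract $\tau A_T=\tau(b-1)+\tau\sum_ta_t$. Since $D_\psi(w^*,w_1)\le\frac12$, we get

$$
\begin{aligned}
A_T(\Delta_T-\tau)\le{}&(b-1)(\Delta_{b-1}-\tau)+\frac1{2\eta}-S_T-\sum_t\chi_t\\
&+\sum_t\Big(\frac\eta2a_t^2-\tau a_t-\frac{\kappa_t}2u_t^2-\kappa_tu_t\zeta_t\Big).
\end{aligned} \tag{10}
$$

Because $\eta\kappa_t\le\frac14$,

$$
\frac\eta2a_t^2-\tau a_t=\frac{(\eta-\tau+\eta\kappa_tu_t)^2-\tau^2}{2\eta}\le\frac{(\eta-\tau)^2}\eta+\frac{\kappa_t}4u_t^2-\frac1{2\eta T}.
$$

Also $-\frac14u_t^2-u_t\zeta_t\le\zeta_t^2$ and $(\eta-\tau)^2/\eta\le(e^{\sqrt\epsilon}-1)^2\tau\le2\epsilon\tau$. So each term of the last sum in (10) is at most $2\epsilon\tau+\kappa_t\zeta_t^2-\frac1{2\eta T}$. The remaining deterministic terms add up to

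$$
\frac1{2\eta}-\frac{T-b+1}{2\eta T}-\tau(b-1)=(b-1)\Big(\frac{\tau^2}{2\eta}-\tau\Big)\le0.\qquad∎
$$

### B.4 Proof of Theorem 2

The $\chi_t$ are martingale differences. Assumption 3 and (8) give $\mathbb E\chi_t^2\le64\nu^2$ and $\mathbb E\zeta_t^2\le4\nu^2$. Since $\sum_{t\le T}\kappa_t\le2\sqrt T/\epsilon$,

$$
\mathbb E\Big|\sum_t\chi_t\Big|\le8\nu\sqrt T,\qquad\mathbb E\sum_t\kappa_t\zeta_t^2\le\frac{8\nu^2\sqrt T}\epsilon.
$$

In Lemma 6, bound $-S_T$ by Lemma 5, and bound $-\sum_t\chi_t$ by its absolute value. The right side is then nonnegative, so we may use $A_T\ge T/2$ before taking expectations. With $e_t=\sqrt t\,\mathbb E\Delta_t$ and $e_0=0$, this yields

$$
e_T\le1+2\epsilon\,e_{b-1}+\Xi+\frac{\Lambda}{\sqrt T}, \tag{11}
$$

where

$$
\Xi=4\epsilon+400\epsilon\log\frac1\epsilon+16\nu+\frac{16\nu^2}\epsilon,\qquad\Lambda=1600\log\frac1\epsilon.
$$

Since $2\epsilon\le\frac12$ and $b-1<T$, induction gives $e_t\le2(1+\Xi+\Lambda)$ for all $t$. Substituting this bound into (11),

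$$
e_T\le1+2\Xi+4\epsilon(1+\Lambda)+\frac\Lambda{\sqrt T}.
$$

The theorem follows because $2\nu\le\epsilon+\nu^2/\epsilon$. ∎

## Appendix C. Open-loop methods (proof of Theorem 3)

Independent copies of an instance dilute the directional noise, but they leave the error of an open-loop method unchanged.

Fix the method, with the coefficients it uses for the given $\sigma$. Apply Theorem 1 to it at noise level $G$. For infinitely many $T$, we obtain a function $f$ on a ball $\mathbb B$ of radius $R$, and a memoryless oracle, on which its error is at least $(1+c_\alpha)RG/\sqrt T$.

Take an integer $J\ge G^2/\sigma^2$ and define

$$
\mathcal W=(J^{-1/2}\mathbb B)^J,\qquad\widetilde f\big(w^{(1)},\dots,w^{(J)}\big)=\frac1J\sum_{j=1}^Jf\big(\sqrt J\,w^{(j)}\big).
$$

The new oracle returns $J^{-1/2}(\widehat g^{(1)},\dots,\widehat g^{(J)})$, where the $\widehat g^{(j)}$ are independent answers of the original oracle at the points $\sqrt J\,w^{(j)}$. Assumptions 1 and 2 hold with the same $G$ and $R$. The noise covariance is block diagonal, and each block has operator norm at most $G^2/J\le\sigma^2$. So Assumption 3 holds as well.

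Linear combinations and projections onto $\mathcal W$ act block by block, and they commute with the rescaling. Hence each sequence $(\sqrt J\,w_t^{(j)})_t$ is a run of the method on $f$. The expected error on $\widetilde f$ therefore equals the expected error on $f$. ∎
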